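\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}

\title{The Sharp Price of Reporting Delay\\ in Behavioral-Feedback SIR Epidemic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alutto, Cianfanelli, Como, Fagnani and Parise showed that one feedback rule, \emph{filling the box}, keeps prevalence below a threshold at least cost in every smooth SIR model whose reproduction number increases with the susceptible fraction and does not increase with the infected fraction. We determine how much of this universality survives a reporting delay $\tau>0$. We consider deterministic policies that receive exact but delayed reports, know only these monotonicity properties and a bound $R_0>1$ on the reproduction number, and may exceed the threshold by a factor $e^\eta$. In the worst case over thresholds, initial states and infection rates, the least achievable excess over the optimal cost is
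\[
(1+o(1))\,\frac{\gamma\tau^2}{2\eta}\Big(\ln R_0-1+\frac1{R_0}\Big)\qquad\text{as }\eta\to0,
\]
where $\gamma$ is the known recovery rate. Under a hard threshold this worst-case excess is infinite, however short the delay. The lower bound comes from epidemics that need no intervention at all. The matching policy alternates steady restrictions with bursts of short lockdowns. If the elasticity of the infection rate with respect to prevalence is at most $L$, the excess has order $\min\{L,1/\eta\}$ whenever this quantity is large.
\end{abstract}

\noindent\textbf{Key words.} Epidemic models, behavioral-feedback SIR model, reporting delay, minimax regret.

\noindent\textbf{MSC codes.} 93C41, 93C43, 49N30, 92D30.

\section{Introduction}

A planner who tries to keep an epidemic within hospital capacity faces two gaps in information. The way people react to the disease is not known in advance, and the latest reliable data describe the situation some days ago. It is important to know how much additional intervention these gaps force on even the best policy.

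Behavioral-feedback SIR models, which go back to Capasso and Serio \cite{CS}, describe the reaction of the population through an infection rate $\beta(x,y)$ that depends on the susceptible and infected fractions. For constant $\beta$, Miclo, Spiro and Weibull \cite{MSW} found the cheapest way of keeping $y$ below a threshold: do nothing until the threshold is reached, then hold $y$ there until it would decline by itself. Related planar problems are solved in \cite{MR}. Our starting point is the work of Alutto, Cianfanelli, Como, Fagnani and Parise \cite{ACCFP}. They proved that this \emph{filling-the-box} strategy is optimal whenever the reproduction number is increasing in $x$ and non-increasing in $y$.

Their theorem has a notable consequence for robustness. The strategy uses only the current prevalence and the current reproduction number, which can be read from the growth of the infection curve. A planner with current data therefore loses nothing by not knowing $\beta$. A planner who knows $\beta$ loses nothing from delayed data either, since the present state can be computed. We ask how far the theorem extends when both gaps are present. The population reacts instantly, exactly as in \cite{ACCFP}. Only the planner's information lags.

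Delay and uncertainty have been studied for parametric epidemic models. Casella \cite{Ca} examines the limits that reporting delays place on feedback, and Morris et al.\ \cite{MRPL} show that peak-minimizing interventions are sensitive to mistiming. Moln\'ar et al.\ \cite{MSOA} compensate measurement delays with a predictor and bound the violation of the constraint in terms of the prediction error. Closest to our question, She et al.\ \cite{She1,She2} design threshold-respecting strategies for the classical SIR model with uncertain parameters and states, and bound their optimality gap. To our knowledge, no earlier work gives a lower bound on the excess cost of all policies in our setting, or an upper bound that is uniform over the class of \cite{ACCFP}.

In this paper we prove both, with matching leading constants. For deterministic policies and noise-free reports, the tolerated relative overshoot $\eta$ times the minimax excess cost tends to $\frac12\gamma\tau^2(\ln R_0-1+1/R_0)$ as $\eta\to0$. Here the excess is measured in the worst case over thresholds and initial states. With no tolerance, the theorem of \cite{ACCFP} thus does not extend to any positive delay, even up to an additive constant. With any positive tolerance it does, and the constant is independent of the threshold, although the optimal cost itself can grow like the inverse of the threshold.

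The obstruction is as follows. While the reproduction number is falling, a safe planner must allow for the possibility that it stopped falling right after the last report. Prevalence then stays slightly below the threshold, and the planner cannot see whether the population would stop the epidemic unaided in the remaining strip. Our proofs use several known ideas. Building an unknown function along the closed-loop trajectory is familiar from the work of Xie and Guo \cite{XG} on the limits of feedback. Lower bounds for safe controllers based on an alternative model that cannot be excluded in time appear in \cite{Sa}. Our policy uses set-membership prediction \cite{BR}, monotonicity as a certificate of safety, as in \cite{LS}, and fast switching, which was proposed for epidemics in \cite{Bin}.

Section~\ref{sec:model} presents the model, the problem and the main result. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs a policy that attains it. Section~\ref{sec:example} gives an explicit counterexample at a fixed threshold. Section~\ref{sec:conclusion} lists open questions.

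\subsection{Notation}
We write $[a]_+=\max\{a,0\}$, $1/0=+\infty$ and $1/\infty=0$. Subscripts $x,y$ denote partial derivatives. We let $\mc S=\{(x,y)\in\mathbb R_+^2:x+y\le1\}$ and denote by $\mc U$ the set of piecewise-continuous, right-continuous functions $u:[0,\infty)\to[0,1]$. For $R\ge1$ we put
\[
\Phi(R)=\ln R-1+1/R .
\]

\section{Behavioral-Feedback SIR Model with Delayed Reports}\label{sec:model}

\subsection{Model Definition}
Fix a recovery rate $\gamma>0$, a delay $\tau>0$ and a bound $R_0>1$. An infection rate $\beta:\mc S\to(0,\infty)$ has reproduction number $R(x,y)=x\beta(x,y)/\gamma$. Under a control $u\in\mc U$, the susceptible and infected fractions obey
\begin{equation}\label{eq:model}
\dot x=-(1-u)\gamma R(x,y)y,\qquad \dot y=\gamma\big((1-u)R(x,y)-1\big)y .
\end{equation}
We adopt the hypotheses of \cite{ACCFP}, together with the bound $R_0$.

\begin{assumption}\label{ass}
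The rate $\beta$ is of class $\mc C^2$, and $R_x>0$, $R_y\le0$, $R\le R_0$ on $\mc S$.
\end{assumption}

For $L\in[0,\infty]$, let $\mc B_L$ be the set of rates that satisfy Assumption~\ref{ass} and $|y\beta_y|\le L\beta$. Thus $\mc B_\infty$ is the whole class, and $\mc B_0$ consists of the rates that depend on $x$ only.

By \cite[Proposition 2.1]{ACCFP}, solutions of \eqref{eq:model} exist for all times, are unique and stay in $\mc S$. We abbreviate $R(t)=R(x(t),y(t))$. Since $x(t)$ is non-increasing, Assumption~\ref{ass} gives, under any control,
\begin{equation}\label{eq:mono}
\sigma\le t\ \text{ and }\ y(\sigma)\le y(t)\quad\Longrightarrow\quad R(t)\le R(\sigma).
\end{equation}

\subsection{Problem Statement}
An \emph{instance} consists of a threshold $\bar y\in(0,1]$ and an initial state $(x_0,y_0)\in\mc S$ with $0<y_0\le\bar y$. A control costs $J(u)=\int_0^\infty u\de t$. Let $V^*_\beta$ be the least cost of a control that keeps $y\le\bar y$ at all times. By \cite[Theorem 2.3]{ACCFP}, this cost is attained by filling the box: $u=0$ when $y<\bar y$, and $u=[1-1/R]_+$ when $y=\bar y$.

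Our planner knows the instance and $\gamma,\tau,R_0,L$, but not $\beta$. At time $t$ the planner has seen the state on $[0,[t-\tau]_+]$.

\begin{definition}\label{def:policy}
Fix an instance. A \emph{policy} on $\mc B_L$ assigns a control $u^\beta\in\mc U$ to each $\beta\in\mc B_L$, subject to the following condition. If $s\ge0$ and the rates $\beta,\tilde\beta$, both driven by $u^\beta$, produce the same state on $[0,s]$, then $u^{\tilde\beta}=u^\beta$ on $[0,s+\tau)$. For $\eta\ge0$, the policy is \emph{$\eta$-safe} if, for every $\beta\in\mc B_L$, the solution driven by $u^\beta$ satisfies $y\le e^\eta\bar y$ at all times.
\end{definition}

Every deterministic rule that computes a control in $\mc U$ from the delayed reports is a policy. We call the solution with rate $\beta$ and control $u^\beta$ the \emph{closed loop} of $\beta$. The quantity we study is the minimax excess cost
\begin{equation}\label{eq:excess}
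\mc E_L(\eta)=\sup_{\text{instances}}\ \ \inf_{\substack{\eta\text{-safe policies}\\ \text{on }\mc B_L}}\ \ \sup_{\beta\in\mc B_L}\ \big(J(u^\beta)-V^*_\beta\big).
\end{equation}
It is non-increasing in $\eta$ and non-decreasing in $L$. The benchmark $V_\beta^*$ always refers to the threshold $\bar y$ itself.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $\tau>0$ and $R_0>1$. Then:
\begin{enumerate}
\item[(i)] for every $L\in(0,\infty]$ and $\eta\ge0$,
\[
\mc E_L(\eta)\ \ge\ \frac{\gamma\tau^2\,\Phi(R_0)}{2\,(\eta+L^{-1}\ln R_0)}-\tau(R_0-1).
\]
In particular, $\mc E_\infty(0)=+\infty$. The bound still holds if the last supremum in \eqref{eq:excess} is restricted to rates $\beta=b(x)c(y)$ with $b$ non-decreasing, $c$ non-increasing and $V_\beta^*=0$;
\item[(ii)] for $L=\infty$ the constant is sharp:
\[
\lim_{\eta\to0^+}\eta\,\mc E_\infty(\eta)=\frac{\gamma\tau^2}{2}\,\Phi(R_0);
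\]
\item[(iii)] there is $C=C(\gamma,\tau,R_0)$ such that $\mc E_L(\eta)\le C\,(1+\min\{L,1/\eta\})$ for all $L$ and $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower} for item (i) and Section~\ref{sec:proof} for items (ii) and (iii).
\end{proof}

For example, let $1/\gamma=\tau=10$ days, $R_0=3$, $L=\infty$ and $\eta=0.01$. By item (i), for a suitably small threshold, every $\eta$-safe policy spends the equivalent of more than 195 days of full lockdown on some epidemic that would have respected the threshold without any control.

The constant has a simple informal explanation. If $\ln R$ falls at speed $\alpha$, a prediction that freezes $R$ at its last reported value overestimates $\ln y$ by about $\alpha\gamma\tau^2/2$. So the speed $\alpha=2\eta/(\gamma\tau^2)$ is just enough to keep a safe planner below $\bar y$. Holding prevalence steady while $R$ falls from $R_0$ to $1$ at this speed costs $\int(1-1/R)\de t=\Phi(R_0)/\alpha$.

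In all proofs we take $\gamma=1$. This is a change of time unit, which multiplies both $\tau$ and $J$ by $\gamma$. We also put
\[
v=1-u,\qquad w=\ln(y/\bar y)-\eta,\qquad G=-w .
\]
Safety means that the \emph{gap} $G$ is non-negative, and $y<\bar y$ means $G>\eta$. The dynamics give
\begin{equation}\label{eq:w}
1+\dot w=vR=-\dot x/y\in[0,R_0],\qquad \dot x+\dot y=-y .
\end{equation}

\section{Limits of safe policies}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(i). We first show that a falling reproduction number forces a gap. We then build a rate that keeps this gap open for a long time.

\subsection{The unavoidable gap}

\begin{lemma}\label{lem:gap}
Consider an $\eta$-safe policy on $\mc B_0$ and the closed loop of a rate $\beta\in\mc B_0$. If $x(s)>e^\eta\bar y(1+\tau)$, then
\begin{equation}\label{eq:gap}
G(s+\tau)\ \ge\ \int_s^{s+\tau}\Big(\frac{R(s)}{R(\sigma)}-1\Big)\big(1+\dot w(\sigma)\big)\de\sigma ,
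\end{equation}
and the integrand is non-negative.
\end{lemma}
\begin{proof}
Let $x_1=x(s)-e^\eta\bar y(1+\tau)>0$ and $\zeta>0$. Choose a smooth increasing diffeomorphism $\chi$ of $[0,1]$ that is the identity near $0$ and on $[x(s),1]$. The function $\tilde R=R\circ\chi$ of $x$ is the reproduction number of a rate $\tilde\beta\in\mc B_0$. By taking $\chi(x_1)$ close to $x(s)$, we ensure that $\tilde R\ge R(s)-\zeta$ for $x\ge x_1$.

The two rates agree on the states visited up to time $s$. Hence their closed loops coincide on $[0,s]$, and their controls coincide on $[0,s+\tau)$. Safety for $\tilde\beta$ and \eqref{eq:w} give $\tilde x\ge x_1$ on $[s,s+\tau]$. Therefore
\[
0\ge\tilde w(s+\tau)\ge w(s+\tau)+\int_s^{s+\tau}v(\sigma)\big(R(s)-\zeta-R(\sigma)\big)\de\sigma .
\]
Letting $\zeta\to0$ and using $v=(1+\dot w)/R$ proves \eqref{eq:gap}. The integrand is non-negative because $R$ depends only on $x$, which does not increase.
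\end{proof}

\subsection{A slowly falling reproduction number}

\begin{proposition}\label{prop:lower}
Let $0\le\eta<\eta_1$ and $\zeta>0$. There is an instance with the following property. For every $\eta$-safe policy on $\mc B_0$, there are a non-decreasing rate $b(x)\le R_0$ in $\mc B_0$ and a time $T_1$ such that the closed loop of $b$ satisfies $G>\eta_1$ on $[0,T_1]$ and
\[
\int_0^{T_1}u\de t\ \ge\ \frac{\tau^2\Phi(R_0)}{2\eta_1}-\tau(R_0-1)-\zeta .
\]
\end{proposition}
\begin{proof}
\emph{Parameters.} For small $\eps>0$, put
\[
h=\eps\tau,\qquad \alpha=\frac{2\eta_1}{(1-\eps)^3\tau^2},\qquad R_1=(1-\eps)R_0,\qquad m=\Big\lfloor\frac{\ln R_1}{\alpha h}\Big\rfloor .
\]
Fix $\eps$ so small that $m\ge1$ and $\Phi(R_1)/\alpha-h\ge\tau^2\Phi(R_0)/(2\eta_1)-\zeta$. Let $T$ be a multiple of $h$ with $T(1-e^{-\alpha h})\ge\Phi(R_1)/\alpha$, and let $A=\eta_1+\tau(R_0-1)$. Choose the instance so that
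\[
e^\eta\bar y(1+T+\tau)<\eps,\qquad w(0)=-A,\qquad x_0=1-y_0 .
\]
By \eqref{eq:w}, every safe trajectory has $x\ge1-\eps$ on $[0,T]$, and Lemma~\ref{lem:gap} applies at each $s\le T$. Finally, let $\psi$ be a smooth non-decreasing function equal to $1$ on $[0,\infty)$ and to $e^{-\alpha h}$ on $(-\infty,-\nu]$, where $\nu>0$ satisfies
\begin{equation}\label{eq:nu}
\alpha\tau\, m\nu e^T/y_0<\eps\eta_1 .
\end{equation}

\emph{Construction.} Start from the constant rate $R_0$ and examine the grid times $s_k=kh<T$ in increasing order. \emph{Mark} $s_k$ if fewer than $m$ times have been marked so far and the closed loop of the current rate has $w(s_k)\ge-A$. In that case, multiply the current rate by $\psi(x-x(s_k))$. This does not change the rate on the states visited up to $s_k$, so it does not change the closed loop on $[0,s_k]$. The final rate is therefore
\[
b(x)=R_0\prod_{s_k\text{ marked}}\psi\big(x-x(s_k)\big),
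\]
where $x(\cdot)$ now denotes the closed loop of $b$ itself. This rate is smooth, positive, non-decreasing and at most $R_0$, so it lies in $\mc B_0$. If $m$ times are marked, let $T_1$ be the last of them plus $h$. Otherwise let $T_1=T$.

\emph{The gap stays open.} Suppose that $w$ reaches $-\eta_1$ for the first time at $t\le T_1$. Since $\dot w\le R_0-1$, we have $s:=t-\tau\ge0$ and $w\ge-A$ on $[s,t]$. So all grid times in $[s,t)$ are marked.

Let $Z$ be the set of $\sigma\in[s,t]$ such that $x(s_k)-\nu<x(\sigma)\le x(s_k)$ for some marked $s_k$. Since $y\ge y_0e^{-T}$, equation \eqref{eq:w} gives $\int_Z(1+\dot w)\le m\nu e^T/y_0$. For $\sigma\notin Z$, each grid time in $[s,\sigma)$ contributes a factor $e^{\alpha h}$ to $R(s)/R(\sigma)$, and all other factors are at least $1$. Hence $R(s)/R(\sigma)-1\ge\alpha(\sigma-s-h)$. Lemma~\ref{lem:gap}, \eqref{eq:nu} and integration by parts yield
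\begin{align*}
\eta_1&>\alpha\int_{s+h}^t(\sigma-s-h)(1+\dot w)\de\sigma-\eps\eta_1\\
&=\frac{\alpha(\tau-h)^2}{2}+\alpha\int_{s+h}^t\big(w(t)-w(\sigma)\big)\de\sigma-\eps\eta_1
\ \ge\ \frac{\eta_1}{1-\eps}-\eps\eta_1\ \ge\ \eta_1 .
\end{align*}
This contradiction shows that $G>\eta_1$ on $[0,T_1]$.

\emph{The cost.} Let $P(t)=R_1e^{-\alpha h\,n(t)}$, where $n(t)$ counts the marked times in $[0,t]$. Then $R(t)\ge P(t)\ge1$ on $[0,T_1]$, so
\[
u=1-(1+\dot w)/R\ \ge\ 1-1/P-\dot w/P .
\]
The function $w+A$ vanishes at $0$, is non-negative at the jumps of $1/P$, and is at most $\tau(R_0-1)$ at $T_1$. Since $1/P$ is non-decreasing and at most $1$, summation by parts gives $\int_0^{T_1}\dot w/P\le\tau(R_0-1)$.

It remains to show that $\int_0^{T_1}(1-1/P)\ge\Phi(R_1)/\alpha-h$. If fewer than $m$ times are marked, then $P\ge e^{\alpha h}$, and this follows from the choice of $T$. Otherwise the integral is at least
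\[
h\sum_{j=1}^m\Big(1-\frac{e^{\alpha hj}}{R_1}\Big)\ \ge\ \int_h^\infty\Big[1-\frac{e^{\alpha t}}{R_1}\Big]_+\de t\ \ge\ \frac{\Phi(R_1)}{\alpha}-h .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\eta_1>\eta+L^{-1}\ln R_0$, $\zeta>0$ and the instance of Proposition~\ref{prop:lower}. By the choice of $\eta_1$, there is a smooth non-increasing function $c$ with $|yc'|\le Lc$ that equals $1$ for $y\le e^{\eta-\eta_1}\bar y$ and $1/R_0$ for $y\ge\bar y$.

Given an $\eta$-safe policy on $\mc B_L$, apply the proposition to its restriction to $\mc B_0$ and put $\beta=b(x)c(y)\in\mc B_L$. This rate has $R\le1$ whenever $y\ge\bar y$, so $V_\beta^*=0$. It agrees with $b$ on all states that the closed loop of $b$ visits up to $T_1$. Hence $u^\beta=u^b$ on $[0,T_1]$, and $J(u^\beta)$ obeys the bound of the proposition. It remains to let $\zeta\to0$ and $\eta_1\to\eta+L^{-1}\ln R_0$.
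\end{proof}

\section{Proof of sharpness}\label{sec:upper}

We now construct a policy with two modes. \emph{Holding} imitates filling the box. \emph{Probing} is used when prevalence has stayed below $\bar y$ for too long. It sweeps a narrow band of prevalence levels repeatedly, which keeps the information on the whole band up to date. The leading term of the excess cost comes from probing alone.

In this section $C$ denotes constants that depend only on $\tau$ and $R_0$, and $C_\eps$ may also depend on a parameter $\eps$. Neither depends on the instance, on $\beta$, on $L$ or on $\eta$.

\subsection{Candidate policy}

The control is piecewise constant. At each \emph{decision time} $t$, the planner chooses a value of $v$ and a duration. A rate $\tilde\beta\in\mc B_\infty$ is \emph{consistent} at time $t$ if, driven by the control applied so far, it reproduces the state on $[0,[t-\tau]_+]$. We mark its solution with tildes. A value $v\in[0,1]$ is \emph{certified} for a duration $\ell$ if applying it on $[t,t+\ell)$ gives $\tilde w\le0$ on $[0,t+\ell]$ for every consistent rate. We use two kinds of decisions.
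\begin{itemize}
\item A \emph{round} lasts $2\tau$ and applies the largest value certified for that duration. It is \emph{costly} if this value is less than $1$. It is \emph{low} if it is costly and $y<\bar y$ at its start.
\item A \emph{probing step}, used only for small $\eta>0$, applies $v=1$ for a duration $\eta^2$ if this is certified. Otherwise it is a \emph{lockdown}: it applies $v=0$ for a duration $\delta=\eta^{1/5}$.
\end{itemize}
Let $r(t)=\min_{0\le\sigma\le t}R(\sigma)$ for $t\ge0$, and $r(t)=R_0$ for $t<0$.

\begin{lemma}\label{lem:cert}
Any sequence of such decisions that starts with a round is well defined and keeps $w\le0$. Moreover, at each decision time $t$:
\begin{enumerate}
\item[(i)] if $\sigma\in[\sigma_1,\sigma_2]\subseteq[0,t-\tau]$ with $\sigma_1<\sigma_2$ and $v>0$ on $(\sigma_1,\sigma_2)$, then every consistent rate satisfies $\tilde R(t')\le R(\sigma)$ whenever $t'\ge\sigma$ and $\tilde w(t')\ge w(\sigma)$;
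\item[(ii)] $r(t-\tau)$ is known to the planner, and $v=1/\max\{1,r(t-\tau)\}$ is certified for every duration;
\item[(iii)] if $v=1$ is not certified for some duration $\ell\le2\tau$, then $G(t)\le3\tau R_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set of consistent rates shrinks with time and contains the true rate. By induction, at each decision time $t$ every consistent rate has $\tilde w\le0$ on $[0,t]$, so $v=0$ is certified. The certified values form a closed set, by continuous dependence on $v$, so a largest one exists.

(i) On $(\sigma_1,\sigma_2)$ we have $\tilde R=(1+\dot w)/v=R$. By continuity $\tilde R(\sigma)=R(\sigma)$, and we apply \eqref{eq:mono} to $\tilde\beta$.

(ii) At $t=0$ this follows from $R\le R_0$. In particular, $v>0$ in the first round. Later decision times satisfy $t\ge2\tau$. Let $\sigma$ be the earliest minimizer of $R$ on $[0,t-\tau]$. Since $R$ does not decrease while $v=0$, either $\sigma=0$ or $v>0$ just before $\sigma$. So the minimum can be read from the reports, and item (i) applies to $\sigma$. With the stated value of $v$, it gives $\dot{\tilde w}\le0$ whenever $\tilde w\ge0$.

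(iii) For some consistent rate, $\tilde w$ climbs from $w([t-\tau]_+)$ to $0$ within a time $3\tau$. By \eqref{eq:w}, $G(t)\le3\tau(R_0-1)+\tau\le3\tau R_0$.
\end{proof}

Fix $0<\eps<\min\{1,R_0-1\}$, and let $M=\lceil\delta^{-3}\rceil$. The \emph{candidate policy} alternates two phases, starting with the first.
\begin{itemize}
\item A \emph{holding phase} is a sequence of rounds. Let $t$ be the end of its $2M$-th low round, if there is one. The phase ends at $t$ if $r(t-\tau)>1+\eps$. Otherwise it lasts forever.
\item A \emph{probing phase} is a sequence of probing steps. It ends at the first decision time $t$ at which either $r(t-\tau)\le1+\eps$, or the reports show that $y\ge\bar y$ at some time of this phase.
\end{itemize}
These rules use only available reports. By Lemma~\ref{lem:cert}, they define an $\eta$-safe policy on $\mc B_\infty$. When discussing this policy, we assume that $\eta>0$ is small enough in terms of $\tau,R_0,\eps$.

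\subsection{Cost of holding}

Let $t^\dagger=\inf\{t:R(t)\le1\}$. We call a round \emph{early} if it ends before $t^\dagger$. By Lemma~\ref{lem:cert}(ii), a costly round that is not early starts in $[t^\dagger-2\tau,t^\dagger+\tau)$. There are at most two such rounds, and together they cost at most $4\tau$.

\begin{lemma}\label{lem:hold}
Let $I_k=[t_k,t_{k+1}]$, $0\le k\le n$, be consecutive early rounds, and let $\Lambda=r(t_0-\tau)-r(t_{n+1})$. Then
\begin{equation}\label{eq:hold}
\sum_{k:\ I_k\text{ costly}}\max_{I_k}G\ \le\ C\big(G(t_0)+\Lambda\big).
\end{equation}
Moreover, the left-hand side is at most $C$.
\end{lemma}
\begin{proof}
Let $v_k$ be the value used in $I_k$. Put $r_k=r(t_k-\tau)>1$ and $\lambda_k=r_k-r(t_{k+1})$, so that $\sum_k\lambda_k\le2\Lambda$. By Lemma~\ref{lem:cert}(ii), $v_k\ge1/r_k$, whence $\dot w\ge-\lambda_k$ on $I_k$. Let $Q_k$ be the total variation of $w$ on $I_k$. Total variation is net increase plus twice the total decrease, and $w\le0$. Therefore
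\begin{equation}\label{eq:tv}
\textstyle\sum_kQ_k\le G(t_0)+8\tau\Lambda .
\end{equation}

Let $I_k$ be costly, with $k\ge1$. Let $s=t_k-\tau$ be the midpoint of $I_{k-1}$, and put $g=[v_{k-1}R(s)-1]_+$. Within a round, $\dot w$ is continuous, and by \eqref{eq:mono} it is non-increasing on every interval where it is positive. So if $g>0$, then $\dot w\ge g$ on $[t_{k-1},s]$. In all cases, $\tau g\le Q_{k-1}$.

Suppose a value $v$ were applied in $I_k$. By Lemma~\ref{lem:cert}(i) with $\sigma=s$, every consistent rate would satisfy
\[
\tilde w\le w(s)+\tau g+2\tau[vR(s)-1]_+\qquad\text{on }[s,t_{k+1}].
\]
No $v\in(v_k,1]$ is certified, so the right-hand side is positive for all such $v$. Letting $v\to v_k$ gives
\[
G(s)\le\tau g+2\tau[v_kR(s)-1]_+ .
\]
We also have $R(s)\le(1+g)/v_{k-1}\le(1+g)r_{k-1}$, and $v_kr(t_{k+1})-1\le\min_{I_k}\dot w\le Q_k/(2\tau)$. Thus
\[
v_kR(s)-1\le\frac{Q_k}{2\tau}+R(s)-r(t_{k+1})\le\frac{Q_k}{2\tau}+R_0g+\lambda_{k-1}+\lambda_k .
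\]
Combining these bounds,
\[
\max_{I_k}G\le G(s)+Q_{k-1}+Q_k\le C(Q_{k-1}+Q_k+\lambda_{k-1}+\lambda_k).
\]
Together with $\max_{I_0}G\le G(t_0)+Q_0$ and \eqref{eq:tv}, this proves \eqref{eq:hold}. For the last claim, start from the first costly round and use Lemma~\ref{lem:cert}(iii).
\end{proof}

To compare the cost of rounds with $V_\beta^*$, define for $\xi\in[0,1]$
\[
p(\xi)=\big[1-1/R\big(\min\{\xi,1-\bar y\},\bar y\big)\big]_+ .
\]
This function is non-decreasing and takes values in $[0,1]$. It is the control that filling the box applies on the threshold.

\begin{lemma}\label{lem:bench}
Consider any solution with $w\le0$, and non-overlapping intervals $I_j=[\theta_j,\theta_j+2\tau]$ listed in increasing order. Then
\[
2\tau\sum_jp(x(\theta_j))\le V_\beta^*+2+2\tau+2\tau\sum_j\max_{I_j}G .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:hold}
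The candidate policy has at most $C\delta^{-2}$ phases. Its holding phases cost at most $V_\beta^*+C\eps/\eta+C\delta^{-3}$ in total.
\end{proposition}
\begin{proof}
Consider a holding phase that ends before $t^\dagger$. It has $2M$ low rounds, each starting with $G>\eta$. By the last claim of Lemma~\ref{lem:hold}, one of the first $M$ of them starts with $G\le C/M$. Applying \eqref{eq:hold} from that round to the end of the phase gives $M\eta\le C(1/M+\Lambda)$. Since $M\eta\ge\delta^2$ and $1/M\le\delta^3$, we get $\Lambda\ge\delta^2/C$. The time intervals that define these drops of $r$ cover each time at most twice, so the drops add up to at most $2R_0$. Hence at most $C\delta^{-2}$ holding phases end before $t^\dagger$. At most one more can end, since none ends after $t^\dagger+\tau$. This bounds the number of phases.

List the early costly rounds of all phases as $I_j=[\theta_j,\theta_j+2\tau]$, $j\ge1$, and let $u_j$ be their controls. We claim that, for all $j>2M$ outside an exceptional set,
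\begin{equation}\label{eq:success}
y(\sigma)\ge\bar y\quad\text{for some }\sigma\in[\theta_{j-2M},\theta_j-\tau].
\end{equation}
This is clear if one of $I_{j-2M},\dots,I_{j-1}$ is not low, so suppose they are all low. If $r(\theta_j-\tau)>1+\eps$, then a whole probing phase lies between $\theta_{j-2M}$ and $\theta_j$. It must have ended on a report of $y\ge\bar y$, which gives \eqref{eq:success}. If instead $r(\theta_j-\tau)\le1+\eps$, we call $j$ exceptional. In that case $u_j\le\eps$, the round $I_j$ belongs to the final holding phase, and $I_{j-1}$ is low. By Lemma~\ref{lem:hold}, the final phase has at most $C/\eta$ early low rounds. So the exceptional rounds cost at most $C\eps/\eta$.

When \eqref{eq:success} holds, Lemma~\ref{lem:cert}(ii) gives
\[
u_j\le1-1/R(\sigma)\le p(x(\sigma))\le p(x(\theta_{j-2M})).
\]
All rounds together therefore cost at most $4\tau+4\tau M+C\eps/\eta+2\tau\sum_jp(x(\theta_j))$. Applying Lemma~\ref{lem:hold} to each phase gives $\sum_j\max_{I_j}G\le C\delta^{-2}$, and Lemma~\ref{lem:bench} completes the proof.
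\end{proof}

\subsection{Cost of probing}

Let $a_1<a_2<\cdots$ be the starting times of the lockdowns of all probing phases, and put $W_n=w(a_n)$. By Lemma~\ref{lem:cert}(iii), $W_n\in[-3\tau R_0,0]$. Let $\mc N$ be the set of indices $n$ such that:
\begin{itemize}
\item $r(a_n)>1+\eps$, and $y<\bar y$ from the start of the current phase up to and including $a_n$;
\item some lockdown of the same phase starts no later than $a_n-\tau$.
\end{itemize}
For $n\in\mc N$, let $i(n)$ be the index of the last such lockdown. Then $n-i(n)\le N:=\lceil\tau/\delta\rceil$.

Within one phase, the lockdowns that violate the first condition start in an interval of length $\tau$, by the stopping rule. The same is true for the second condition. Proposition~\ref{prop:hold} thus shows that
\begin{equation}\label{eq:outside}
\text{at most }C\delta^{-3}\text{ lockdowns have indices outside }\mc N .
\end{equation}

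We summarize past observations as follows. For $n$ with $r(a_n)>1+\eps$ and for $z\le0$, let $f_n(z)$ be the supremum of $1/(R_0-1)$ and of the numbers $1/(R(\sigma)-1)$, where $\sigma$ ranges over the times with $w(\sigma)\le z$ in the closed probing steps with $v=1$ completed by time $a_n$. Then $f_n(z)$ is non-decreasing in $n$ and in $z$, and
\[
1/(R_0-1)\le f_n\le1/\eps .
\]
The next lemma shows that a gap can only be caused by a recent increase of $f_n$.

\begin{lemma}\label{lem:probe}
For $n\in\mc N$ and $i=i(n)$,
\begin{equation}\label{eq:probe}
(1-R_0\eta)\,G(a_n)\ \le\ \sum_{j=i+1}^n\frac{d_j}{f_i(W_j)},\qquad\text{where}\quad d_j=\int_{W_{j-1}-\delta}^{W_j}(f_j-f_i)\de z .
\end{equation}
\end{lemma}
\begin{proof}
Since $v=1$ is not certified at $a_n$, some rate consistent at that time has $\tilde w(a_n)\ge-R_0\eta^2$. Put $e_j=\tilde w(a_j)-W_j$. Then $e_i=0$. Also $e_n\ge(1-R_0\eta)G(a_n)$, because $G(a_n)>\eta$.

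Fix $i<j\le n$. Lockdown $j-1$ lowers both $w$ and $\tilde w$ by exactly $\delta$. On $[a_{j-1}+\delta,a_j)$ we have $v=1$, and $w$ increases strictly from $W_{j-1}-\delta$ to $W_j$. By \eqref{eq:mono}, the supremum that defines $f_j(w(t))$ is attained there at $\sigma=t$, so $f_j(w)\dot w=1$. By Lemma~\ref{lem:cert}(i), $f_i(\tilde w)\dot{\tilde w}\le1$ on the same interval. Integration gives
\begin{equation}\label{eq:time}
\int_{W_{j-1}-\delta+e_{j-1}}^{W_j+e_j}f_i\de z\ \le\ a_j-a_{j-1}-\delta\ =\ \int_{W_{j-1}-\delta}^{W_j}f_j\de z .
\end{equation}
We rearrange and use that $f_i$ is positive and non-decreasing, extending it by $f_i(0)$ for $z>0$:
\[
\int_{W_j}^{W_j+e_j}f_i\de z\le d_j+\int_{W_{j-1}-\delta}^{W_{j-1}-\delta+e_{j-1}}f_i\de z\le d_j+\int_{W_j}^{W_j+[e_{j-1}]_+}f_i\de z .
\]
It follows that $[e_j]_+\le[e_{j-1}]_++d_j/f_i(W_j)$. Summing over $j$ proves the lemma.
\end{proof}

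\begin{proposition}\label{prop:probe}
The probing phases cost at most $\tau^2\Phi(R_0)/(2\eta)+C_\eps\delta^{-4}$ in total.
\end{proposition}
\begin{proof}
Each lockdown costs $\delta$, so we count lockdowns. Define
\[
F_n=\int_{-3\tau R_0-1}^0f_n\de z,\qquad \phi_n=\frac1\delta\int_{-\delta-\delta^2}^0f_n\de z .
\]
Both sequences are non-decreasing and bounded by $C_\eps$, and $\phi_n\ge1/(R_0-1)$. Call $n\in\mc N$ \emph{regular} if $\phi_n-\phi_{i(n)}\le\delta$ and $W_j\ge-\delta^2$ for all $i(n)\le j\le n$.

\emph{Few indices are not regular.} Since $n-i(n)\le N$, each increment of $F$ or $\phi$ is counted at most $N$ times in the sums
\[
\sum_{n\in\mc N}(F_n-F_{i(n)})\qquad\text{and}\qquad\sum_{n\in\mc N}(\phi_n-\phi_{i(n)}).
\]
So both sums are at most $C_\eps/\delta$. In particular, at most $C_\eps\delta^{-2}$ indices have $\phi_n-\phi_{i(n)}>\delta$.

Lemma~\ref{lem:probe} gives $G(a_n)\le CN(F_n-F_{i(n)})$, so $\sum_{n\in\mc N}G(a_n)\le C_\eps\delta^{-2}$. With \eqref{eq:outside}, this shows that at most $C_\eps\delta^{-4}$ indices $j$ have $W_j<-\delta^2$. Each of them lies in at most $N+1$ windows $[i(n),n]$. Hence all but $C_\eps\delta^{-5}$ lockdowns are regular, and the others cost at most $C_\eps\delta^{-4}$.

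\emph{Counting regular indices.} Let $n$ be regular, $i=i(n)$ and $i<j\le n$. The interval $[W_{j-1}-\delta,W_j]$ contains $[-\delta,-\delta^2]$ and is contained in $[-\delta-\delta^2,0]$. Therefore $d_j\le\delta(\phi_j-\phi_i)$. Moreover,
\[
\frac1\delta\int_{-\delta}^{-\delta^2}f_i\de z\ \ge\ \phi_i-\frac{2\delta}\eps\ \ge\ \kappa\phi_n,\qquad\text{where }\kappa=1-C_\eps\delta .
\]
By monotonicity, this gives $f_i(W_j)\ge\kappa\phi_n$. By the equality in \eqref{eq:time}, it also gives $a_j-a_{j-1}\ge\kappa\delta(1+\phi_n)$. For $i<l\le n$ we have $a_n-a_l<\tau$ and $\phi_l\le\phi_n$, so
\begin{equation}\label{eq:Nl}
n-l\le N_l:=\frac{\tau}{\kappa\delta(1+\phi_l)} .
\end{equation}
Inserting the bounds on $d_j$ and $f_i(W_j)$ into \eqref{eq:probe}, we obtain
\[
(1-R_0\eta)\,\eta\ \le\ \frac{\delta}{\kappa\phi_n}\sum_{j=i+1}^n(\phi_j-\phi_i)\ \le\ \frac\delta\kappa\sum_{l=i+1}^n(n-l+1)\,\frac{\phi_l-\phi_{l-1}}{\phi_l}.
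\]
Now sum over all regular $n$, and let $K$ be their number. For fixed $l$, by \eqref{eq:Nl}, the factors $n-l+1$ add up to at most
\[
\frac{(N_l+1)(N_l+2)}2\le(1+C_\eps\delta)\frac{\tau^2}{2\delta^2(1+\phi_l)^2}.
\]
Consequently,
\[
\delta K\le(1+C_\eps\delta)\frac{\tau^2}{2\eta}\sum_l\frac{\phi_l-\phi_{l-1}}{\phi_l(1+\phi_l)^2}\le(1+C_\eps\delta)\frac{\tau^2}{2\eta}\int_{1/(R_0-1)}^\infty\frac{\de\phi}{\phi(1+\phi)^2},
\]
where the last step holds because the integrand is decreasing. The substitution $\phi=1/(R-1)$ turns the integral into $\int_1^{R_0}(R-1)R^{-2}\de R=\Phi(R_0)$. Since $\delta/\eta=\delta^{-4}$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{sec:proof}

By Propositions~\ref{prop:hold} and~\ref{prop:probe}, the candidate policy satisfies
\[
J(u^\beta)-V_\beta^*\le\frac1\eta\Big(\frac{\tau^2}2\Phi(R_0)+C\eps+C_\eps\eta^{1/5}\Big)
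\]
for every instance and every $\beta\in\mc B_\infty$. We let $\eta\to0$ and then $\eps\to0$. Together with item (i), this proves item (ii).

Item (ii) and monotonicity give $\mc E_L(\eta)\le C(1+1/\eta)$. For item (iii), it remains to show that $\mc E_L(0)\le C(1+L)$ for finite $L$. Take $\eta=0$ and use rounds forever. List the early costly rounds as $I_j=[\theta_j,\theta_j+2\tau]$, with controls $u_j$. By Lemma~\ref{lem:hold}, $\sum_j\max_{I_j}G\le C$.

In particular, $x+y$ decreases by at least $\bar y/C$ during each $I_j$. So at most $C$ of these rounds start with $x>1-\bar y$. For the others, the point $(x(\theta_j),\bar y)$ lies in $\mc S$, and $\beta\in\mc B_L$ gives $R(\theta_j)\le e^{LG(\theta_j)}R(x(\theta_j),\bar y)$. The map $z\mapsto[1-e^{-z}]_+$ is non-decreasing and $1$-Lipschitz, so Lemma~\ref{lem:cert}(ii) yields
\[
u_{j+1}\le1-1/R(\theta_j)\le p(x(\theta_j))+LG(\theta_j).
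\]
Summing and applying Lemma~\ref{lem:bench} gives $J(u^\beta)\le V_\beta^*+C(1+L)$. \qed

\section{Counterexample at a fixed threshold}\label{sec:example}

The rates of Section~\ref{sec:lower} depend on the policy, and the threshold there depends on $\eta$. For a fixed threshold and a small tolerance, one explicit rate defeats all policies at once. It is the classical SIR rate, modified only near and above the threshold.

\begin{proposition}\label{prop:example}
Consider an instance and a tolerance such that
\[
0\le\eta<\tfrac12\bar y\,(1-e^{-\gamma\tau})^2,\qquad e^\eta\bar y(1+\gamma\tau)\le1/R_0,\qquad y_0<e^{-\gamma\tau(R_0-1)}\bar y .
\]
There is a rate $\beta=\gamma R_0c(y)\in\mc B_\infty$ with $V_\beta^*=0$ on which every $\eta$-safe policy on $\mc B_\infty$ pays at least the optimal cost of the classical SIR model with constant rate $\gamma R_0$.
\end{proposition}
\begin{proof}
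Let $\gamma=1$. Choose $y_1\in(e^{\tau(R_0-1)}y_0,\bar y)$ so close to $\bar y$ that
\begin{equation}\label{eq:y1}
\eta+\ln(\bar y/y_1)<\tfrac12y_1(1-e^{-\tau})^2 .
\end{equation}
Take any $\eta$-safe policy and the closed loop of the constant rate $R_0$. Suppose that $y$ first reaches $y_1$ at time $t$. Then $s=t-\tau>0$. Also $x(s)>1/R_0$, since otherwise $y$ could not increase after $s$. Integrating $\dot y+y=-\dot x$ gives $y_1\le e^{-\tau}y_1+x(s)-x(t)$. By Lemma~\ref{lem:gap},
\[
\eta+\ln\frac{\bar y}{y_1}\ \ge\ \int_s^t\Big(\frac{x(s)}{x}-1\Big)\frac{-\dot x}{y}\de\sigma\ \ge\ \frac{(x(s)-x(t))^2}{2y_1}\ \ge\ \frac{y_1(1-e^{-\tau})^2}{2},
\]
which contradicts \eqref{eq:y1}. So $y<y_1$ forever, and the control respects the threshold $\bar y$ in the classical model.

Let $c$ be smooth and non-increasing, with $c=1$ on $[0,y_1]$ and $c=1/R_0$ on $[\bar y,1]$. The rate $\beta=R_0c(y)$ has $V_\beta^*=0$, and the policy applies the same control to it as to the constant rate.
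\end{proof}

For fixed $x_0>1/R_0$ and small $\bar y$, this wasted cost is at least of order $1/\bar y$, by \eqref{eq:Vlower} below. Since the rate does not depend on the policy, choosing at random among safe policies does not avoid it.

\section{Conclusion}\label{sec:conclusion}

We have determined how far the universal optimality of filling the box extends to delayed reports. For deterministic policies and exact reports, the worst-case excess cost over the class of \cite{ACCFP} is infinite under a hard threshold. It is asymptotic to $\gamma\tau^2\Phi(R_0)/(2\eta)$ when a small relative overshoot $\eta$ is tolerated. To leading order, halving the delay therefore saves as much as quadrupling the tolerance.

Several questions remain open. Under a hard threshold and a large elasticity bound $L$, we obtain the order of the excess but not its constant. We do not know whether randomization lowers the constant in Theorem~\ref{thm:main}(ii), or whether a policy without fast switching attains it. Finally, our policy relies on noise-free reports, and it would be useful to know the additional price of measurement errors.

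\appendix
\section{Proof of Lemma~\ref{lem:bench}}\label{app}

We first show that
\begin{equation}\label{eq:Vlower}
\bar y\,V_\beta^*\ge\int_0^{x_0}p(\xi)\de\xi-\bar y .
\end{equation}
Take a control of finite cost that keeps $y\le\bar y$. The first time $T$ with $R(T)\le1$ is finite. Otherwise $\dot w\ge-u$ would give $y\ge y_0e^{-J(u)}$ forever, contradicting $\int_0^\infty y\de t\le1$. By Assumption~\ref{ass}, we have $1-1/R(t)\ge p(x(t))$ for $t<T$, and $p=0$ on $[0,x(T)]$. The dynamics give $uy=(1-1/R)(-\dot x)-\dot y$ for $t<T$. Hence
\[
\bar yJ(u)\ge\int_0^Tuy\de t\ge\int_{x(T)}^{x_0}p\de\xi-\bar y=\int_0^{x_0}p\de\xi-\bar y,
\]
which proves \eqref{eq:Vlower}.

Now consider the solution in the lemma. Since $p$ is non-decreasing and $\dot x+\dot y=-y$,
\[
\int_0^\infty p(x)\,y\de t\le\int_0^\infty p(x+y)\,y\de t\le\int_0^{x_0+y_0}p\de\xi\le\bar y\,(V_\beta^*+2).
\]
The function $p(x(t))$ is non-increasing and at most $1$, and $y/\bar y=e^{\eta-G}\ge1-G$. Therefore
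\[
2\tau\,p(x(\theta_{j+1}))\le\int_{I_j}p(x)\de t\le\frac1{\bar y}\int_{I_j}p(x)\,y\de t+2\tau\max_{I_j}G .
\]
Summing over $j$ and adding $2\tau\,p(x(\theta_1))\le2\tau$ completes the proof. \qed

\end{document}
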